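\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Stability for the Training of Deep Neural Networks\\ without Doubling Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berlyand, Jabin and Safsten proved that high accuracy persists under loss-decreasing training, provided that no object is badly misclassified and that the margins satisfy a small mass condition. For piecewise linear activations they, and later Shmalo, derived such a condition from a doubling condition on the data. We replace the first hypothesis by a bound on one derivative of the loss. We remove the second for networks of any depth with sigmoid, tanh, softplus, GELU or rational activations, trained on a sample from any bounded density on a compact connected analytic manifold. Isolated clusters and arbitrary labels are allowed. Among activations with Puiseux expansions, we determine exactly those for which the margin needed for stability is independent of the network parameters. The absolute value, ReLU and leaky ReLU are not among them, even for well separated classes.
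\end{abstract}

\section{Introduction}

This article studies when a classifier that is accurate at one moment of training must stay accurate. Each object $s$ of a finite training set $T\subset\R^n$ belongs to one of $K$ classes. A classifier gives $s$ one score per class, and the \emph{margin} $\delta X(s)$ is the correct score minus the largest other score. Training decreases the cross-entropy loss, but accuracy can fall while the loss does.

The main result of Berlyand, Jabin and Safsten \cite[Theorems 2.1 and 2.2]{BJS} has the following form. Suppose that at time $t_0$:
\begin{enumerate}
\item[(H1)] all but a fraction $\delta$ of the objects have margin greater than $\eta$;
\item[(H2)] no object has margin $-1$ or less;
\item[(H3)] the margins satisfy one of two small mass conditions, called A and B (condition A is also required at all later times).
\end{enumerate}
Then the error at all later times is bounded by a quantity that tends to zero as $\eta\to\infty$ \emph{with $\delta$ fixed}, apart from a term $m_0$ due to the discreteness of $T$. Three issues limit this result.
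\begin{itemize}
\item A single mislabeled object can violate (H2).
\item Hypothesis (H3) involves the trained network. For the absolute value activation, \cite{BJS} derives condition B from a doubling condition that forbids small isolated clusters in the data. Shmalo \cite{Sh} made this condition uniform and treated piecewise linear activations with finitely many critical points, such as leaky ReLU. To our knowledge this is the strongest earlier result. Neither paper covers ReLU or a smooth nonlinear activation.
\item The parameters do not disappear from these results. In \cite{BJS} they determine the scales on which condition B is obtained, and in \cite{Sh} they are confined to a subset of parameter space.
\end{itemize}

We address these issues in three steps.
\begin{itemize}
\item[i.] For arbitrary classifiers satisfying condition B, we dispense with (H2). Its role is taken by the derivative $\omega$ of the loss with respect to the scale of the scores (Theorem \ref{thm:B}).
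\item[ii.] For a large class of activations, we dispense with (H3) as well, and with every doubling or curvature condition on the data. It suffices that $T$ be sampled from a bounded density. Hypothesis (H1) is weakened too: any fixed fraction of each class will do (Theorem \ref{thm:main}). For piecewise polynomial activations, including ReLU, this holds once the classes are subdivided by activation pattern.
\item[iii.] We prove a converse (Theorem \ref{thm:converse}). Among activations with Puiseux expansions, it gives an exact criterion for stability to hold uniformly in the parameters (Corollary \ref{cor:class}).
\end{itemize}

The scheme of bounding the loss at $t_0$, and then the error by the loss, is that of \cite{BJS}. The identity relating loss, entropy and $\omega$ is familiar from temperature scaling; see \cite{ML}. Step ii is a sublevel set estimate. Such estimates are known for polynomials \cite{CW} and, by work of Brudnyi \cite{Br}, for analytic families with \emph{compact} parameter sets. We follow \cite{CW,NSV} in reducing to one dimension by localization, and Novikov and Yakovenko \cite{NY} in extracting a linear differential equation from a chain of ideals. Step iii uses degenerate limits of networks of fixed size, as studied in \cite{PRV}. The main new ingredient is Proposition \ref{prop:interval}(a), which controls deep networks over the whole noncompact parameter space.

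For applications, the results can be summarized as follows. Let $R$ be the size of the hidden parameters at $t_0$; the output layer is unrestricted.
\begin{itemize}
\item For large samples, a margin of order $A\eps^{-1/\gamma}$ keeps the error below $\eps$. Here $\gamma>0$ is independent of the parameters, $A=1$ for rational activations, $A=R^{O(1)}$ for arctan, and $A=\exp(R^{O(1)})$ for sigmoid, tanh, softplus and GELU.
\item The power law in $\eps$ cannot be avoided, and for the sigmoid $A$ must grow at least exponentially in $R$.
\item The constants deteriorate with the size of the network, as $\gamma$ provably must. We give an explicit $\gamma$ only for rational activations.
\end{itemize}

\section{Main results}

\subsection{Formulation of the networks and of stability}

\subsubsection{Classifiers}
Each $s\in T$ has a class $i(s)\in\{1,\dots,K\}$, $K\ge2$, and a weight $\nu(s)>0$, with $\nu(T)=1$. All objects lie in a fixed compact set $\Omega\subset\R^n$. Given scores $X(s)=X(s,\alpha)\in\R^K$ depending on parameters $\alpha$, put
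\[
p_j=\frac{e^{X_j}}{\sum_l e^{X_l}},\qquad
\bar L=-\sum_{s\in T}\nu(s)\log p_{i(s)}(s),\qquad
\delta X(s)=X_{i(s)}(s)-\max_{j\ne i(s)}X_j(s).
\]

\subsubsection{Network structure}
A network with $m$ neurons and activation $\sigma:\R\to\R$ computes
\begin{equation}\label{eq:net}
z_j=\sigma(y_j),\qquad y_j=w_j\cdot s+b_j+\sum_{l<j}v_{jl}z_l\qquad(1\le j\le m).
\end{equation}
Its output $X$ is an affine function of $(s,z_1,\dots,z_m)$, whose coefficients we denote by $W$. A \emph{scalar network} has one output. This model includes the layered networks of \cite{BJS,Sh}, as well as convolutional and residual layers. The size of the hidden parameters is
\[
R=R(\alpha)=\max\Big\{2,\ \max_{j,l}|v_{jl}|,\ \max_j\max_{s\in\Omega}|w_j\cdot s+b_j|\Big\}.
\]

\subsubsection{Training and accuracy}
A training process is any family $\alpha(t)$ with $\bar L(t)\le\bar L(t_0)$ for $t\ge t_0$. As in \cite{BJS}, we write
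\[
G_\eta=\{s\in T:\delta X(s)>\eta\},\qquad B_{-1}=\{s\in T:\delta X(s)\le-1\},\qquad \acc=\nu(G_0).
\]

\subsection{Preliminary remarks}

For $\eta^*\ge0$, an object outside $G_{\eta^*}$ has loss at least $\log(1+e^{-\eta^*})\ge e^{-\eta^*}/2$. This gives the bounds of \cite{BJS}: for all $t\ge t_0$,
\begin{equation}\label{eq:cheb}
\acc(t)\ge1-\frac{\bar L(t_0)}{\log2},\qquad
\nu(G_{\eta^*}(t))\ge1-2e^{\eta^*}\bar L(t_0).
\end{equation}
Stability therefore follows from an upper bound on $\bar L(t_0)$. Our bounds involve the \emph{overconfidence}
\[
\omega=\frac{d}{d\beta}\bar L(\beta X)\Big|_{\beta=1}
=\sum_{s\in T}\nu(s)\sum_jp_j(s)\big(X_j(s)-X_{i(s)}(s)\big).
\]
For a network, $\omega=W\cdot\nabla_W\bar L$. Along gradient flow this equals $-\frac12\frac d{dt}|W|^2$, so $\omega\le0$ whenever the output layer is not shrinking. Also $\omega=0$ if the scale of the scores minimizes the loss. Neither situation requires $B_{-1}$ to be empty.

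\subsection{Statement of the results}

\subsubsection{Stability with badly misclassified objects}
Let $F(a)=\nu(\{s:|\delta X(s)|\le a\})$ at time $t_0$. We use condition B of \cite{BJS} at the origin, up to scale $\eta$, in the following form. For constants $\kappa>1$, $\gamma,\delta>0$ and $m_0\ge0$,
\begin{equation}\label{eq:condB}
F(\kappa a)\ge\min\{\delta,\kappa^\gamma F(a)\}
\quad\text{whenever }0<a\le\eta/\kappa\text{ and }F(a)>m_0.
\end{equation}

\begin{theorem}\label{thm:B}
Let any classifier satisfy \eqref{eq:condB} and $\nu(G_\eta(t_0))>1-\delta_0$, where $\delta_0\le\delta$. Then, with $C=C(K,\kappa,\gamma)$,
\[
\omega(t_0)\le\bar L(t_0)\le2\omega(t_0)+C\big(m_0+\delta_0\eta^{-\gamma}+(1+\eta)e^{-\eta}\big).
\]
If $B_{-1}(t_0)=\emptyset$, the term $2\omega(t_0)$ and the factor $1+\eta$ may be deleted.
\end{theorem}

With \eqref{eq:cheb}, the last sentence recovers the stability theorem of \cite{BJS} under condition B. The two-sided bound shows that, in general, $\omega$ is the only remaining obstruction to a small loss.

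\subsubsection{Stability without a small mass condition}
A doubling condition passes from one scale to the next through nearby data. We use unique continuation instead: a network that is large on one part of a class cannot be small on a substantial other part. This needs little from the data, but it does need a property of $\sigma$.

\begin{definition}\label{def:data}
Let $\mu$ be the law of a labeled object, and let $\mu_i(E)=\mu(s\in E,\ i(s)=i)$. The \emph{bounded density condition} holds with constant $H$ if
\[
\mu_i\le H\,(\Psi_i)_\#\lambda_i\qquad(1\le i\le K).
\]
Here $\lambda_i$ is a probability measure with a log-concave density on a compact cube $Q_i$ of any dimension, $\Psi_i:Q_i\to\Omega$ is real analytic near $Q_i$, and $\#$ denotes the pushforward.
\end{definition}

No lower bound on the density is assumed, so a class may consist of any number of isolated clusters. In the next definition, a Laurent series is convergent and has finitely many negative powers.

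\begin{definition}
A continuous $\sigma$ is \emph{tame} if each of the functions $\sigma(y_0\pm u^k)$, $y_0\in\R$, and $\sigma(\pm u^{-k})$ is a Laurent series in small $u>0$, for some integer $k\ge1$ depending on the point. A point $y_0\in\R$ is a \emph{seam} unless, for some \emph{odd} $k$, a single Laurent series represents $\sigma(y_0+u^k)$ for small $u\neq0$ of \emph{both} signs. The point $\infty$ is a seam unless the same is true of $\sigma(u^{-k})$.
\end{definition}

Polynomials, rational functions without real poles, $\sqrt{1+y^4}$ and $y^{1/3}$ have no seam. The functions $\arctan y$ and $\sqrt{1+y^2}$ have a seam only at $\infty$. The absolute value, ReLU and leaky ReLU have a seam at $0$.

\begin{definition}
An activation is \emph{Pfaffian of polynomial growth} if it is a polynomial in $y,\varphi_1,\dots,\varphi_q$, where the $\varphi_i:\R\to\R$ grow at most polynomially and satisfy $\varphi_i'=P_i(y,\varphi_1,\dots,\varphi_i)$ for polynomials $P_i$.
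\end{definition}

Examples are tanh, the sigmoid $\varphi$ (with $\varphi'=\varphi-\varphi^2$), softplus (a primitive of $\varphi$), SiLU (equal to $y\varphi$) and GELU (use the Gaussian density and its primitive).

We consider four cases. Each comes with a factor $A$, in which $R=R(\alpha(t_0))$ and $B$ is a constant, and with a partition of $T$ into \emph{groups}.
\begin{center}
\begin{tabular}{llll}
&activation&$A$&groups\\\hline
(a)&tame, no seam&$1$&classes\\
(b)&tame, no finite seam&$R^B$&classes\\
(c)&Pfaffian of polynomial growth&$\exp(R^B)$&classes\\
(d)&piecewise polynomial&$1$&classes split by pattern
\end{tabular}
\end{center}
In (d) there are finitely many pieces, and the \emph{pattern} of $s$ records which piece contains each $y_j(s)$ at time $t_0$. For $\eta>0$ and $0<\theta\le1$, let $U$ be the total weight of the groups $P$ with $\nu(P\cap G_\eta(t_0))<\theta\,\nu(P)$.

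\begin{theorem}\label{thm:main}
Let $\sigma$ belong to one of the cases (a)--(d). Let $T$ consist of $N$ independent samples, with equal weights, from a law satisfying the bounded density condition. There are constants $B,C>0$ and $\gamma\in(0,1]$ depending only on $\sigma,m,K$ and the $\Psi_i$, and a constant $V=V(\sigma,m,K,n)$, with the following property. For $0<\zeta<1$, put
\[
m_0=\frac{4V\log(2N+1)+4\log(4/\zeta)}N.
\]
With probability at least $1-\zeta$, simultaneously for all $\alpha(t_0)$, $\eta$ and $\theta$,
\begin{equation}\label{eq:main}
\bar L(t_0)\le E:=2\omega(t_0)+CU+\frac C\theta\Big(H\Big(\frac A\eta\Big)^\gamma+m_0\Big).
\end{equation}
Hence every training process satisfies, for all $t\ge t_0$ and $\eta^*\ge0$,
\[
\acc(t)\ge1-E/\log2,\qquad \nu(G_{\eta^*}(t))\ge1-2e^{\eta^*}E.
\]
If $B_{-1}(t_0)=\emptyset$, the term $2\omega(t_0)$ may be deleted. If the $\Psi_i$ are polynomial maps of degree at most $r$, then $B,C,\gamma$ depend only on $\sigma,m,K,r$, and not on the dimension of the data.
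\end{theorem}

\begin{remark}
To compare with \cite{BJS}, consider cases (a)--(c) and let $\delta$ be half the smallest class weight. If $\nu(G_\eta(t_0))>1-\delta$, then $U=0$ for $\theta=1/2$. Suppose also that $B_{-1}(t_0)=\emptyset$ \emph{or} $\omega(t_0)\le0$. After enlarging $C$, we get $\acc(t)\ge1-\eps$ for all $t\ge t_0$ as soon as
\[
\eta\ge A\,(CH/\eps)^{1/\gamma}\quad\text{and}\quad m_0\le\eps/C.
\]
Neither condition A, nor condition B, nor a doubling condition on $T$ is assumed.
\end{remark}

\subsubsection{Necessity of the conditions on the activation}

\begin{theorem}\label{thm:converse}
Let $\sigma$ be tame with a seam, or one of sigmoid, tanh, softplus, SiLU and GELU. Let $S_1,\dots,S_K\subset\Omega$ be disjoint compact sets. There is an $m$ with the following property. For all $\delta\in(0,1)$ and $\eta>0$, and for every training set with class $i$ contained in $S_i$ and all weights at most $\delta/4$, the network with $m$ neurons has parameters $\alpha_0,\alpha_1$ such that
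\begin{gather*}
\acc(\alpha_0)=1,\qquad\nu(G_\eta(\alpha_0))>1-\delta,\\
\bar L(\alpha_1)<\bar L(\alpha_0),\qquad\acc(\alpha_1)\le1-\delta/2.
\end{gather*}
If $\sigma$ has a finite seam, then $R(\alpha_0)$ and $R(\alpha_1)$ can be kept below a constant depending only on $\sigma$.
\end{theorem}

\begin{corollary}\label{cor:class}
Let $\sigma$ be tame, and take the classes as groups. The conclusion of Theorem \ref{thm:main} holds, for all $m$ and all laws satisfying the bounded density condition,
\begin{enumerate}
\item with $A=1$ if and only if $\sigma$ has no seam;
\item with $A$ some nondecreasing function of $R$ if and only if $\sigma$ has no finite seam.
\end{enumerate}
\end{corollary}

\begin{remark}
The absolute value, ReLU and leaky ReLU equal the identity on $[0,\infty)$. After adding a large constant, any signal on $T$ passes unchanged through a layer. For these activations Theorem \ref{thm:converse} therefore also holds for layered networks without skip connections. Thus some dependence on the parameters, as in \cite{BJS,Sh} or in case (d), is unavoidable.
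\end{remark}

\subsubsection{Examples on the sharpness of the rates}
In both examples $s$ is uniform on $\Omega=[-1,1]$, class 1 is $\{s>0\}$, class 2 is $\{s<0\}$, and $X=(f,0)$. We compute with the law of $s$. By the law of large numbers, the conclusions pass to large samples with arbitrarily small errors.

\begin{example}[The power law is necessary]\label{ex:power}
Let $\sigma(y)=y^3$, $\Delta=3^m$ and $\eta\ge1$. The network $f=\eta(3s)^\Delta$ has accuracy $1$, and margin above $\eta$ on two thirds of each class. Its loss is at least $\frac13\log(1+e^{-1})\eta^{-1/\Delta}>\frac1{10}\eta^{-1/\Delta}$. Put $b=\eta^{-1/\Delta}/20$. The network $f=s/b-1$ has loss at most $b(e+e^{-1})/2<2b$, which is smaller, and its error is $b/2$. So $\gamma\le3^{-m}$ in \eqref{eq:main}. The appendix shows that $\gamma=4^{-m}/3$ is valid here.
\end{example}

\begin{example}[Exponential growth of $A$ is necessary]
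Let $\sigma$ be the sigmoid or softplus. It is positive and strictly increasing, with $\sigma(y)\le e^y$ and $\sigma(0)\ge1/2$. For large $\varrho$ consider
\[
f(s)=e^{\varrho/20}\big[\sigma(\varrho(s-b))-\sigma(\varrho(-s-b))\big]+cs,\qquad 0.1<b<1,
\]
for which $R\le2\varrho$. The quantity $\delta X-c|s|$ is positive for $s\ne0$, tends uniformly to $0$ on $|s|\le b-0.1$, and exceeds $e^{\varrho/20}/4$ on $|s|\ge b$.

For $(b,c)=(0.5,0)$ the accuracy is $1$, half of each class has margin above $e^{\varrho/20}/4$, and the loss is at least $0.4\log2-o(1)>0.27$. For $(b,c)=(0.3,-1)$ the loss is at most $0.3\log(1+e^{0.3})+o(1)<0.26$, yet all objects with $0.1\le|s|\le0.2$ are misclassified. Hence a nondecreasing $A(R)$ in \eqref{eq:main} must be at least a constant times $e^{R/40}$. The same holds for tanh, which is a rescaled sigmoid.
\end{example}

\subsection{How to verify the hypotheses}
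\begin{itemize}
\item \textbf{The data.} A bounded density on a cube satisfies Definition \ref{def:data} with $\Psi_i$ the identity, whatever the labels. A bounded density on a compact connected analytic submanifold $\mathcal M\subset\R^n$ also qualifies. Indeed, let $\Psi$ be the Riemannian exponential map at a point, restricted to a large cube. It is analytic, onto and Lipschitz, so $\operatorname{vol}(E)\le\operatorname{Lip}(\Psi)^{\dim\mathcal M}|\Psi^{-1}(E)|$ for Borel $E\subset\mathcal M$. Randomness is used only through \eqref{eq:vc} below, and any weighted set satisfying that inequality may be used instead.
\item \textbf{The network.} One forward pass at time $t_0$ gives $U$ and $\omega$. At later times only the decrease of the loss is needed.
\end{itemize}

\section{Proofs of Theorems \ref{thm:B}, \ref{thm:main} and \ref{thm:converse}}

\subsection{Elementary estimates on the loss}

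\begin{lemma}\label{lem:loss}
There is a constant $C_K$ such that every classifier satisfies
\[
\omega\le\bar L\le2\omega+C_K\int_0^\infty ae^{-a}F(a)\,da.
\]
If $B_{-1}=\emptyset$, then also $\bar L\le C_K\int_0^\infty e^{-a}F(a)\,da$.
\end{lemma}

\begin{proof}
Fix an object of class $i$, and put $d_j=X_i-X_j$ and $x=\delta X=\min_{j\ne i}d_j$. Let $\ell=-\log p_i$, $w=-\sum_jp_jd_j$ and $h=-\sum_jp_j\log p_j\in[0,\log K]$. Since $-\log p_j=\ell+d_j$, we have $\ell=h+w$. Thus $\ell\ge w$ and $\ell-2w=2h-\ell$. We claim that
\begin{equation}\label{eq:point}
2h-\ell\le2K^2(\log K)\,(1+|x|)e^{-|x|}.
\end{equation}
If $x\le-2\log K$, then $\ell\ge-x\ge2h$. If $-2\log K<x<0$, then $2h\le2\log K$ and $K^2e^{-|x|}\ge1$. If $x\ge0$, we use $\ell\le\sum_{j\ne i}e^{-d_j}$ and $p_j\le e^{-d_j}$ to get
\[
h=\ell-w\le\sum_{j\ne i}(1+d_j)e^{-d_j}\le(K-1)(1+x)e^{-x}.
\]
This proves \eqref{eq:point}. Now average over $T$, using $(1+|x|)e^{-|x|}=\int_{|x|}^\infty ae^{-a}\,da$. For the last assertion, $x>-1$ implies $\ell\le(K-1)e^{-x}\le(K-1)e^2\int_{|x|}^\infty e^{-a}\,da$.
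\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}
We iterate condition B as in \cite{BJS}. Since $F(\eta)<\delta_0\le\delta$, \eqref{eq:condB} gives $F(a)\le\max\{m_0,\kappa^{-\gamma}F(\kappa a)\}$ for $a\le\eta/\kappa$. By induction, $F(\eta\kappa^{-j})\le\max\{m_0,\delta_0\kappa^{-j\gamma}\}$. By monotonicity,
\[
F(a)\le m_0+\delta_0(\kappa a/\eta)^\gamma\qquad(0<a\le\eta).
\]
Insert this bound, and $F(a)\le1$ for $a>\eta$, in Lemma \ref{lem:loss}.\qed

\subsection{Networks along a segment}\label{sec:segment}

We use the following facts. Here $\R_{\rm an}$ is the real field with all analytic functions restricted to compact cubes. Tame functions are definable in it, and are analytic off a finite set, by compactness of $[-\infty,\infty]$.
\begin{enumerate}
\item[(O1)] $\R_{\rm an}$ is o-minimal. A function of $\tau>0$ definable in it is, for small $\tau$, a Laurent series in some $\tau^{1/M}$ \cite{vdD86}.
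\item[(O2)] Pfaffian activations are definable in an o-minimal expansion of $\R_{\rm an}$ \cite{Sp}.
\item[(O3)] In an o-minimal expansion of the real field, a definable family of sets has a bounded number of connected components and finite VC dimension. If its members are nonempty, it has a definable choice function \cite[Chapters 3, 5, 6]{vdD98}.
\end{enumerate}

Fix a cube $Q$ and a map $\Psi$ analytic near $Q$. In this subsection and the next we compute $R$ with $\Omega=\Psi(Q)$, which can only decrease it. Let $\mathcal E$ be the family of functions
\[
f(x)=Y\big(\Psi((1-x)\xi+x\xi')\big),\qquad x\in[0,1],
\]
where $Y$ is a scalar network with $m$ neurons and $\xi,\xi'\in Q$. In case (a) we allow each neuron to have its own fixed activation without seams. The family $\mathcal E$ is definable. It is closed under restricting to a subinterval and rescaling that interval to $[0,1]$.

\begin{proposition}\label{prop:interval}
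In cases (a), (b) and (c) there are constants $B,C$ and $d\ge1$ such that
\begin{equation}\label{eq:interval}
\min_{J_2}|f|\le CA\rho^{-d}\max_{J_1}|f|
\end{equation}
for all $f\in\mathcal E$ and all closed intervals $J_1,J_2\subset[0,1]$ of length $\rho>0$.
\end{proposition}

The minimum cannot be replaced by a maximum in case (a), since rational networks can have arbitrarily narrow peaks. For (a) and (b), the idea is to let the parameters degenerate along an arc and to show that the leading term of $f$ still obeys an identity principle. We first describe the functions that occur as such terms.

Let $\mathcal F$ be the ring of real functions $g$, defined off a locally finite subset of $(0,1)$, such that for each $x_*\in(0,1)$ there is an odd $k$ for which $g(x_*+u^k)$ is one Laurent series in small $u\ne0$. We identify functions that agree off a locally finite set.

\begin{lemma}\label{lem:field}
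Let $g\in\mathcal F$ be nonzero.
\begin{enumerate}
\item The zeros of $g$ form a locally finite set. Moreover $1/g\in\mathcal F$, and $g^{1/l}\in\mathcal F$ for odd $l$.
\item Suppose that $g$ is nonconstant and $\sigma$ is tame with no finite seam. If $g$ is bounded, or if $\infty$ is not a seam, then $\sigma^{(j)}\circ g\in\mathcal F$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set of $x_*$ at which the Laurent series of $g$ is zero is open. So is its complement, because a nonzero Laurent series has no zeros in a punctured neighborhood of $0$. By connectedness, at every $x_*$ we have $g(x_*+u^k)=u^pe(u)$ with $p\in\mathbb Z$, $e$ analytic and $e(0)\ne0$. This proves the claims on zeros and on $1/g$. For odd $l$, the substitution $u=v^l$ gives $g^{1/l}=v^pe(v^l)^{1/l}$, a Laurent series in $v$.

For part 2, apply part 1 to the functions $g-y_0$. They show that $g$ avoids the finitely many singular points of $\sigma$ off a locally finite set. Near $x_*$, the function $g(x_*+u^k)$ is either $y_0+u^pe(u)$ or $u^{-p}e(u)$, with $p\ge1$ and $e(0)\ne0$. The second form does not occur if $g$ is bounded. Choose an odd $l$ for which $\sigma(y_0+w^l)$, respectively $\sigma(w^{-l})$, is a single Laurent series in $w$. Differentiating shows that the same is true of each $\sigma^{(j)}$. After the substitution $u=v^l$, we have $g=y_0+w^l$, respectively $g=w^{-l}$, where $w=v^pe(v^l)^{\pm1/l}$. This $w$ is analytic, nonconstant and zero at $v=0$, so $\sigma^{(j)}(g)$ is a Laurent series in $v$.
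\end{proof}

Call a function $y(x,\tau)$ \emph{expandable} if there are integers $M\ge1$ and $j_0$, and coefficients $g_j\in\mathcal F$, such that for every $x\in(0,1)$ outside a countable set
\begin{equation}\label{eq:exp}
y(x,\tau)=\sum_{j\ge j_0}g_j(x)\tau^{j/M}
\end{equation}
for all small $\tau>0$. The range of $\tau$ may depend on $x$. Sums and products of expandable functions are expandable. So is a convergent power series in an expandable function that has only positive powers of $\tau$, since each resulting coefficient is a polynomial in finitely many $g_j$.

\begin{lemma}\label{lem:expand}
Let $y$ be expandable, and let $\sigma$ be tame with no finite seam. If $y$ is bounded, or if $\infty$ is not a seam, then $\sigma(y)$ is expandable.
\end{lemma}

\begin{proof}
There are three possibilities for \eqref{eq:exp}.

Suppose that there are no negative powers and $g_0$ is nonconstant. For $x$ outside a countable set, $\sigma$ is analytic at $g_0(x)$. Its Taylor series there gives an expansion of $\sigma(y)$ whose coefficients are polynomials in the $\sigma^{(i)}\circ g_0$ and the $g_j$. These lie in $\mathcal F$ by Lemma \ref{lem:field}; note that $g_0$ is bounded if $y$ is.

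Suppose that there are no negative powers and $g_0$ is a constant $y_0$. If all other coefficients vanish, there is nothing to prove. Otherwise $y-y_0=g\tau^q(1+h)$, where $q>0$, $0\ne g\in\mathcal F$, and $h$ is expandable with only positive powers. Choose an odd $k$ such that $\sigma(y_0+u^k)$ is one power series for both signs of $u$. By Lemma \ref{lem:field},
\[
u=(y-y_0)^{1/k}=g^{1/k}\tau^{q/k}(1+h)^{1/k}
\]
is expandable with only positive powers, and we substitute it in that series. The sign of $u$ may vary with $x$, which is why a seam must be excluded.

Finally, suppose that $y=g\tau^{-q}(1+h)$ with $q,g,h$ as before. Then $y$ is unbounded, so $\sigma(u^{-k})$ is a single Laurent series for some odd $k$. The function $u=y^{-1/k}$ is expandable with only positive powers, and $1/u$ is expandable. Substitution again gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interval} in cases (a) and (b)]
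For $0<\rho\le1/2$, let $\mathcal A(\rho)\in[1,\infty]$ be the infimum of the numbers $M\ge1$ such that $\min_{J_2}|f|\le M\max_{J_1}|f|$ for all $f\in\mathcal E$ and all $J_1,J_2$ of length $\rho$. In case (b), we admit in this definition only networks with $R\le1/\rho$.

Suppose that $\mathcal A(\rho)=\infty$ for some $\rho$. For each $\tau>0$ there are then network parameters, points $\xi,\xi'$ and intervals for which
\begin{equation}\label{eq:arc}
\max_{J_1(\tau)}|f(\cdot,\tau)|<\tau\min_{J_2(\tau)}|f(\cdot,\tau)|.
\end{equation}
By (O3) and (O1), we may take all these data to be Laurent series in a root of $\tau$, for small $\tau$. The points $\xi(\tau),\xi'(\tau)$ and the endpoints of the intervals are bounded, so they converge as $\tau\to0$.

Expand $\Psi$ about $(1-x)\xi(0)+x\xi'(0)$. This shows that the inputs of the network are expandable, with coefficients analytic in $x$. In case (b), the bound $R\le1/\rho$ and the continuity of $\sigma$ make all the $y_j$ in \eqref{eq:net} bounded. By Lemma \ref{lem:expand} and induction over the neurons, $f$ is expandable in both cases.

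For $i=1,2$, choose $x_i$ in the interior of $J_i(0)$, outside the countable exceptional set of the expansion. By \eqref{eq:arc},
\[
|f(x_1,\tau)|<\tau|f(x_2,\tau)|\qquad\text{for small }\tau.
\]
If all coefficients of $f$ vanish, this says $0<0$. Otherwise let $g\tau^q$ be the leading term. By Lemma \ref{lem:field} we may choose $x_1$ with $g(x_1)\ne0$. Dividing by $\tau^q$ and letting $\tau\to0$ gives $g(x_1)=0$, again a contradiction.

Thus $\mathcal A$ is finite. It is also definable and nonincreasing, so (O1) gives $\mathcal A(\rho)\le C\rho^{-d}$ on $(0,1/2]$ for some $d\ge1$. To obtain \eqref{eq:interval}, pass to subintervals of length $\rho/2$ in case (a), and of length $\rho/R$ in case (b), where we take $B=d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interval} in case (c)]
Choose a basis for the span of $1$ and the components of $\Psi$ on $Q$. In this basis, the functions $w_j\cdot\Psi+b_j$ have coefficients at most $CR$ in absolute value. Since \eqref{eq:interval} is homogeneous in $f$, we may assume that the output coefficients are at most $1$ in absolute value. Let $\vartheta$ be the list of all these coefficients and the $v_{jl}$.

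The ring $\mathcal O$ of germs of analytic functions of $(x,\xi,\xi')$ near the compact box $[0,1]\times Q^2$ is Noetherian \cite{Fr}. Hence so is the polynomial ring $\mathcal O[\vartheta,Z]$, where the variable $Z_{ji}$ stands for $\varphi_i(y_j)$. The recursion \eqref{eq:net} represents $y_j$, $z_j$ and $f$ by elements of this ring. Define a derivation $\mathsf D$ by setting $\mathsf D=\partial_x$ on $\mathcal O$, $\mathsf D\vartheta=0$, and, recursively in $j$,
\[
\mathsf DZ_{ji}=P_i(y_j,Z_{j1},\dots,Z_{ji})\,\mathsf Dy_j.
\]
On evaluation, $\mathsf D$ becomes $d/dx$. The ideals $(f,\mathsf Df,\dots,\mathsf D^jf)$ stabilize. So $\mathsf D^df=\sum_{j<d}h_j\mathsf D^jf$ for some $d\ge1$ and fixed $h_j\in\mathcal O[\vartheta,Z]$.

Since $R\ge2$ and the $\varphi_i$ grow polynomially, the values of $\vartheta$, $Z$ and the $h_j$ are bounded by a fixed power of $R$. Therefore, on $[0,1]$,
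\[
|f^{(d)}|\le\Gamma v,\qquad\text{where }v=\max_{j<d}|f^{(j)}|\text{ and }\Gamma=R^{B'}\ge1.
\]
Put $v^*=\max_{[0,1]}v$. Gr\"onwall's inequality gives $v\ge e^{-\Gamma}v^*$ everywhere.

Let $x_1$ be the left endpoint of $J_1$, and let $0<h\le\rho$. By equivalence of norms on polynomials, the Taylor polynomial of $f$ of degree $d-1$ at $x_1$ has maximum modulus at least $ch^{d-1}v(x_1)$ on $[x_1,x_1+h]$, where $c=c(d)\in(0,1]$. The remainder is at most $\Gamma v^*h^d$. Taking $h=c\rho e^{-\Gamma}/(2\Gamma)$, we obtain
\[
\max_{J_1}|f|\ge\tfrac c2e^{-\Gamma}h^{d-1}v^*\ge C^{-1}e^{-2d\Gamma}\rho^d\max_{[0,1]}|f|.
\]
Finally, $2d\Gamma\le R^B$ for a suitable $B$.
\end{proof}

\subsection{From segments to the data}

We use the localization lemma of Lov\'asz and Simonovits, as stated in \cite{KLS}. Let $g_1,g_2$ be lower semicontinuous integrable functions on $\R^k$ with positive integrals. Then there are points $\xi,\xi'$ and an affine function $l\ge0$ on $[0,1]$ such that
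\[
\int_0^1l(x)^{k-1}g_j((1-x)\xi+x\xi')\,dx>0\qquad(j=1,2).
\]
We also use that a log-concave probability density on $\R$ with standard deviation $\varsigma$ is at most $1/\varsigma$ \cite[Lemma 5.5]{LV}.

\begin{proposition}\label{prop:sublevel}
In cases (a), (b) and (c), let $\gamma=2/(3d)$. For every probability measure $\lambda$ on $Q$ with a log-concave density, every scalar network $Y$ with $m$ neurons, and all $a,\eta>0$,
\[
\min\big\{\lambda(|Y\circ\Psi|\le a),\ \lambda(|Y\circ\Psi|>\eta)\big\}\le C(Aa/\eta)^\gamma.
\]
The constants depend only on the activations, $m$ and $\Psi$. If $\Psi$ is polynomial of degree at most $r$, they depend on $\Psi$ only through $r$.
\end{proposition}

\begin{proof}
Let $p>0$ be smaller than the minimum. Let $\Phi$ be the upper semicontinuous version of the density of $\lambda$. It is continuous on the interior $O$ of $\{\Phi>0\}$. Put
\[
O_1=O\cap\{|Y\circ\Psi|<2a\},\qquad O_2=O\cap\{|Y\circ\Psi|>\eta\}.
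\]
The functions $g_j=\Phi\mathbf 1_{O_j}-p\Phi$ are lower semicontinuous and have positive integrals. Apply the localization lemma, normalize the log-concave weight $l^{k-1}\Phi$, and restrict to its support. We obtain $f\in\mathcal E$ and a log-concave probability density on $[0,1]$ that gives mass greater than $p$ to each of
\[
E_1=\{|f|<2a\},\qquad E_2=\{|f|>\eta\}.
\]
By (O3), each $E_j$ is a union of at most $N_0$ intervals, where $N_0$ depends only on $\mathcal E$.

Let $\varsigma$ be the standard deviation of this density. Let $I$ be the set of points of $[0,1]$ within $\varsigma\sqrt{2/p}$ of the mean. By Chebyshev's inequality, $E_j\cap I$ has mass greater than $p/2$, and hence length greater than $\varsigma p/2$. Since $|I|\le2\varsigma\sqrt{2/p}$ and $4\sqrt2<6$, each $E_j\cap I$ contains a closed interval of length $\rho|I|$, where $\rho=p^{3/2}/(6N_0)$. Proposition \ref{prop:interval}, applied on $I$, gives $\eta\le2CA\rho^{-d}a$. Solving for $p$ proves the inequality.

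Suppose that $\Psi$ has degree at most $r$. Then every member of $\mathcal E$ also belongs to the family associated with the curve $x\mapsto(x,x^2,\dots,x^r)$ on $[0,1]$, with no larger $R$. We may therefore use the constants $B,C,d,N_0$ of that curve.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
In cases (a)--(c), let $\mathcal Y$ be the set of scalar networks with $m$ neurons. In case (d), let $\mathcal Y$ consist of those in which each neuron uses one of the polynomial pieces of $\sigma$, extended to all of $\R$. This is a finite union of families of type (a). So Proposition \ref{prop:sublevel} applies to $\mathcal Y$ in all four cases.

For $Y\in\mathcal Y$, $a>0$ and $1\le i\le K$, consider the sets of labeled objects
\[
S^-(i,Y,a)=\{i(s)=i,\ |Y(s)|\le a\},\qquad
S^+(i,Y,a)=\{i(s)=i,\ |Y(s)|>a\}.
\]
By (O1)--(O3), they form a family of finite VC dimension $V$. The relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, combined with Sauer's lemma, states that with probability at least $1-\zeta$ every set $S$ in the family satisfies $\nu(S)-\mu(S)\le\sqrt{m_0\nu(S)}$. On this event,
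\begin{equation}\label{eq:vc}
\nu(S)\le2\mu(S)+m_0.
\end{equation}
The bounded density condition and Proposition \ref{prop:sublevel} now give
\begin{equation}\label{eq:min}
\min\{\nu(S^-(i,Y,a)),\ \nu(S^+(i,Y,\eta))\}\le2CH(Aa/\eta)^\gamma+m_0.
\end{equation}

Let $P$ be a group of class $i$ with $\nu(P\cap G_\eta(t_0))\ge\theta\nu(P)$. For each $j\ne i$, the difference $X_i-X_j$ agrees on $P$ with some $Y_j\in\mathcal Y$. Since $Y_j>\eta$ on $P\cap G_\eta(t_0)$,
\[
\nu(P\cap\{|Y_j|\le a\})\le\nu(P)\le\theta^{-1}\nu(S^+(i,Y_j,\eta)).
\]
The left side is also at most $\nu(S^-(i,Y_j,a))$. It is therefore at most $\theta^{-1}$ times the right side of \eqref{eq:min}.

If $s\in P$ and $|\delta X(s)|\le a$, then $|Y_j(s)|\le a$ for some $j\neq i$. The number of groups is bounded in terms of $\sigma,m,K$, and the groups not considered so far have total weight $U$. Summing over $j$ and $P$, we find
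\[
F(a)\le U+\frac C\theta\big(H(Aa/\eta)^\gamma+m_0\big)\qquad(a>0).
\]
Lemma \ref{lem:loss} gives \eqref{eq:main}, and its variant for $B_{-1}(t_0)=\emptyset$. The bounds at later times follow from \eqref{eq:cheb}.\qed

\subsection{Proof of Theorem \ref{thm:converse} and Corollary \ref{cor:class}}
The plan is to switch off a perfect classifier on a half-space, using a number of neurons that does not depend on $T$.

If $\sigma$ is piecewise linear, it is not affine; let $y_0$ be one of its kinks. Otherwise $\sigma$ is analytic near some $y_*$ with $\sigma''(y_*)\ne0$; let $y_0$ be a finite seam if there is one. Say that a function on $T$ has \emph{cost} at most $m$ if it is a limit on $T$ of scalar networks with $m$ neurons. When $\sigma$ has a finite seam, we require these networks to satisfy $R\le2+|y_0|+|y_*|$, with $y_*=0$ in the piecewise linear case.

Affine functions have cost $0$. The cost of a linear combination is at most the sum of the costs, and passing to a limit does not increase the cost. Below, \emph{bounded cost} means cost bounded in terms of $\sigma$ and the $S_i$ only.

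\begin{lemma}\label{lem:switch}
There are a classifier $X^0$ with positive margin for class $i$ on each $S_i$, and a function $\chi$ that is zero on $(-\infty,0)$ and positive on $(0,\infty)$, with the following property. For every affine function $x=x(s)$ with no zero on $T$, the components of $X^0$ and of $\chi(x)X^0$ have bounded cost.
\end{lemma}

\begin{proof}
Suppose first that $\sigma$ is piecewise linear, with slopes $c_-\ne c_+$ at $y_0$. For a scalar network $g$ and small $\tau>0$, we have on $T$
\[
\sigma(y_0+\tau g)=\sigma(y_0)+\tau\big(c_-g+(c_+-c_-)g_+\big).
\]
The new neuron respects the bound on $R$ when $\tau$ is small. So taking a positive part adds at most $1$ to the cost. ReLU networks are dense in the continuous functions on a compact set \cite{LLPS}. Approximating and then clipping to $[0,1]$, we obtain a ReLU network $X^0$ equal to the $i$th basis vector on $S_i$. Take $\chi(x)=\min\{1,x_+\}$. On $T$ we have $\chi(x)X_j^0=\min\{X_j^0,x_+\}$, which has bounded cost.

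In all other cases, for a scalar network $g$,
\[
g^2=\lim_{\tau\to0}\frac{\sigma(y_*+\tau g)+\sigma(y_*-\tau g)-2\sigma(y_*)}{\tau^2\sigma''(y_*)}.
\]
Again the new neurons respect the bound on $R$. So squaring adds at most $2$ to the cost, and products of functions of bounded cost have bounded cost. By the Stone--Weierstrass theorem we may take $X^0$ polynomial. It remains to construct $\chi$. For the sigmoid and tanh, use $\lim_{\tau\to0^+}\sigma(x/\tau)-\sigma(-\infty)$. For softplus, SiLU and GELU, use $x_+=\lim_{\tau\to0^+}\tau\sigma(x/\tau)$.

Now let $\sigma$ be tame. We work at the finite seam $y_0$ if there is one, and at $\infty$ otherwise. For $x\ne0$ and small $\tau>0$,
\[
\sigma(y_0+\tau x)=\sum_q\tau^qh_q(x),\qquad\text{respectively}\qquad
\sigma(x/\tau)=\sum_q\tau^{-q}h_q(x).
\]
Here $q\in\frac1k\mathbb Z$, the exponents of $\tau$ are bounded below, and $h_q(x)=c_q^\pm|x|^q$ for $\pm x>0$. Subtract the earlier terms, rescale, and let $\tau\to0$. By induction, each fixed $h_q$ has bounded cost.

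Write $q=j/l$ in lowest terms, with $l\ge1$. Then $h_q(x)^l=e_\pm x^j$ for $\pm x>0$, with constants $e_\pm$ depending on $q$. We claim that $e_+\ne e_-$ for some $q$. Suppose not. A nonzero term cannot have $l$ even, for then $h_q^l\ge0$ while $x^j$ changes sign. So each nonzero term is a multiple of $(x^{1/l})^j$, with $l$ dividing the odd part $k'$ of $k$. Then $\sigma(y_0+u^{k'})$, respectively $\sigma(u^{-k'})$, is a single Laurent series for both signs of $u$. This contradicts the presence of a seam.

For such a $q$, choose an integer $M\ge0$ with $j+M\ge1$. Then
\[
\chi(x)=\frac{x^Mh_q(x)^l-e_-x^{j+M}}{e_+-e_-}=x_+^{j+M}
\]
has bounded cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Choose $u\in\R^n$ such that $s\mapsto u\cdot s$ is injective on $T$. Since all weights are at most $\delta/4$, there are $b_0,b_1\notin u\cdot T$ such that the sets $T_j=\{s\in T:u\cdot s<b_j\}$ satisfy
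\[
\delta/2\le\nu(T_1)<3\delta/4\le\nu(T_0)<\delta.
\]
For $\Lambda,c>0$, consider the classifiers
\[
X^{(0)}=\big(\Lambda\chi(u\cdot s-b_0)+c\big)X^0,\qquad
X^{(1)}=\big(\Lambda\chi(u\cdot s-b_1)-c\big)X^0.
\]
All margins of $X^{(0)}$ are positive, and the margins of $X^{(1)}$ are negative on $T_1$. As $\Lambda\to\infty$ and $c\to0$, the margins of $X^{(j)}$ tend to infinity off $T_j$, and its loss tends to $\nu(T_j)\log K$. Fix $\Lambda$ and $c$ so that $X^{(0)}$ has margin above $\eta$ off $T_0$ and has strictly larger loss than $X^{(1)}$.

These finitely many strict inequalities survive small perturbations on $T$. By Lemma \ref{lem:switch}, both classifiers are limits on $T$ of networks of bounded size, with $R$ bounded if there is a finite seam. Sufficiently close approximations give $\alpha_0$ and $\alpha_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
Sufficiency is Theorem \ref{thm:main}, cases (a) and (b). For necessity, take two equally likely classes, uniform on disjoint compact intervals. Apply Theorem \ref{thm:converse} with $\delta=1/5$. With probability tending to $1$ as $N\to\infty$, both classes have weight at least $2/5$. At $\alpha_0$ we then have $B_{-1}=\emptyset$, and $U=0$ for $\theta=1/2$. The factor $A$ is bounded independently of $N$ and $\eta$: by assumption in part 1, and because $R$ is bounded in part 2. The conclusion of Theorem \ref{thm:main} would force $\acc(\alpha_1)\to1$ as $N,\eta\to\infty$. But $\acc(\alpha_1)\le9/10$.
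\end{proof}

\section{Appendix}
\subsection{An explicit exponent for rational activations}

The degree of a rational function is the larger of the degrees of its reduced numerator and denominator. Let $\sigma$ be rational of degree $D$ with no real pole, and let the $\Psi_i$ be polynomial of degree at most $r$, $r\geq1$. We show that Theorem \ref{thm:main} holds with
\[
\gamma=\frac1{3r(D+1)^m}.
\]

Degree is subadditive under sums and multiplicative under composition. Along a segment, the numbers $\Delta_j=r+\sum_{l\le j}\deg z_l$ therefore satisfy $\Delta_j\le(D+1)\Delta_{j-1}$. So every nonzero $f\in\mathcal E$ has degree at most $\Delta=r(D+1)^m$. It has at most $2\Delta$ complex zeros and poles in total, counted with multiplicity.

Let $J\subset[0,1]$ be an interval of length $\rho$, and let $z\in\mathbb C$. Then
\[
\log\frac{\rho(1+|z|)}{18}\le\frac1\rho\int_J\log|x-z|\,dx\le\log(1+|z|).
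\]
Indeed, for $|z|\le2$ the average is at least $\log(\rho/(2e))$, and for $|z|>2$ we have $|x-z|\ge(1+|z|)/3$. Summing over zeros and poles, the averages of $\log|f|$ over $J_1$ and $J_2$ differ by at most $2\Delta\log(18/\rho)$. Hence
\[
\min_{J_2}|f|\le(18/\rho)^{2\Delta}\max_{J_1}|f|.
\]
This is \eqref{eq:interval} with $d=2\Delta$, so Proposition \ref{prop:sublevel} gives $\gamma=1/(3\Delta)$. By Example \ref{ex:power}, exponential decay of $\gamma$ in $m$ cannot be avoided in general.

\begin{thebibliography}{99}
\bibitem{BJS} L. Berlyand, P.-E. Jabin and C. A. Safsten, Stability for the training of deep neural networks and other classifiers, arXiv:2002.04122.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, \emph{ESAIM Probab. Stat.} 9 (2005), 323--375.
\bibitem{Br} A. Brudnyi, Local inequalities for plurisubharmonic functions, \emph{Ann. of Math.} 149 (1999), 511--533.
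\bibitem{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001), 233--248.
\bibitem{vdD86} L. van den Dries, A generalization of the Tarski--Seidenberg theorem, and some nondefinability results, \emph{Bull. Amer. Math. Soc.} 15 (1986), 189--193.
\bibitem{vdD98} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{Fr} J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, \emph{Invent. Math.} 4 (1967), 118--138.
\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, \emph{Discrete Comput. Geom.} 13 (1995), 541--559.
\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \emph{Neural Networks} 6 (1993), 861--867.
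\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007), 307--358.
\bibitem{ML} P.-A. Mattei and B. Loureiro, The well-tempered classifier: some elementary properties of temperature scaling, arXiv:2602.14862.
\bibitem{NSV} F. Nazarov, M. Sodin and A. Volberg, Local dimension-free estimates for volumes of sublevel sets of analytic functions, arXiv:math/0108213.
\bibitem{NY} D. Novikov and S. Yakovenko, Trajectories of polynomial vector fields and ascending chains of polynomial ideals, \emph{Ann. Inst. Fourier} 49 (1999), 563--609.
\bibitem{PRV} P. Petersen, M. Raslan and F. Voigtlaender, Topological properties of the set of functions generated by neural networks of fixed size, arXiv:1806.08459.
\bibitem{Sh} Y. Shmalo, Stability of accuracy for the training of DNNs via the uniform doubling condition, arXiv:2210.08415.
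\bibitem{Sp} P. Speissegger, The Pfaffian closure of an o-minimal structure, \emph{J. Reine Angew. Math.} 508 (1999), 189--211.
\end{thebibliography}

\end{document}
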